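# ReLU Networks of Width $d+11$ and Depth $L$ Reach the Optimal Lipschitz Rate with $\Theta(L)$ Continuous Weight Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU networks of a sufficiently large fixed width and depth $L$ approximate Lipschitz functions on $[0,1]^d$ at the rate $L^{-2/d}$. The rate drops to $L^{-1/d}$ if the weights must depend continuously on the target. We determine how much discontinuity the faster rate requires. Allow $k$ continuous rules for choosing the weights, and use the best of them for each target. For Lipschitz maps into $\mathbb R^v$ and any fixed width $w\ge d+v+10$, we prove that the optimal uniform error has order $(L\min\{k,L\})^{-1/d}$, with no logarithmic gap. Thus $\Theta(L)$ rules are necessary and sufficient for the rate $L^{-2/d}$. A different law holds for $\max\{3d+1,v\}+10\le w<d+v$: the error has order $\min\{k,L^2\}^{-1/d}$, so the same rate takes $\Theta(L^2)$ rules. The lower bound of order $k^{-1/d}$ holds at every depth, for every width below $d+v$ and every continuous monotone activation. In $L^p$ with $p<\infty$, the first law already holds from width $\max\{d,v\}+10$.

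## 1. Introduction and Main Results

Approximation by deep narrow networks has two known phases. If $\mathcal O(L)$ parameters are continuous functions of a Lipschitz target, the worst-case error is at least of order $L^{-1/d}$ (DeVore et al., 1989). If they may be arbitrary functions of the target, ReLU networks of width $2d+10$ and depth $L$ reach $L^{-2/d}$, and this is optimal (Yarotsky, 2018). Liu & Chen (2024) brought the second phase close to the minimum width. For maps into $\mathbb R^v$, they obtained the optimal $L^p$ rate at width $\max\{d+1,v+6\}$ and the uniform rate $L^{-2/(d+1)}$ at width $d+v+10$.

Their paper also points to a second role of discontinuity. The classical narrow constructions store the input and the output side by side, and their weights are continuous in the target. The coding constructions that use fewer than $d+v$ neurons have discontinuous weights. So discontinuity has been used to save depth and to save width, but in both cases it has been treated as simply present or absent.

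**Motivation: why measure discontinuity.** A hypernetwork is a continuous rule for choosing weights. So is a fixed number of gradient steps from a fixed initialization, when the activation and the loss are $C^1$. One often runs several such procedures and keeps the best result. The theory of continuous approximators then no longer applies, while the unrestricted theory gives no information about how many runs are needed. We ask for the optimal error as a joint function of the depth and the number of rules.

*Table 1. Rates for Lipschitz maps $[0,1]^d\to\mathbb R^v$ by ReLU networks of depth $L$. Here $1\le p<\infty$.*

| Reference | Norm | Fixed width $w$ | Rules | Rate |
|---|---|---|---|---|
| Hanin & Sellke (2017) | $L^\infty$ | $d+v$ | $1$ | $\mathcal O(L^{-1/(d+1)})$ |
| Yarotsky (2018), $v=1$ | $L^\infty$ | $2d+10$ | unrestricted | $\Theta(L^{-2/d})$ |
| Liu & Chen (2024) | $L^p$ | $\max\{d+1,v+6\}$ | unrestricted | $\Theta(L^{-2/d})$ |
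| Liu & Chen (2024) | $L^\infty$ | $d+v+10$ | unrestricted | $\mathcal O(L^{-2/(d+1)})$ |
| Theorem 1.1(i) | $L^p$ | $w\ge\max\{d,v\}+10$ | $k$ | $\Theta((L\min\{k,L\})^{-1/d})$ |
| Theorem 1.1(i) | $L^\infty$ | $w\ge d+v+10$ | $k$ | $\Theta((L\min\{k,L\})^{-1/d})$ |
| Theorem 1.1(ii) | $L^\infty$ | $\max\{3d+1,v\}+10\le w<d+v$ | $k$ | $\Theta(\min\{k,L^2\}^{-1/d})$ |

### 1.1. Main Results and Contributions

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave, nondecreasing and not identically zero, with $\omega(0)=0$. With $|\cdot|$ the Euclidean norm, put

$$\mathcal F_\omega=\{f:[0,1]^d\to\mathbb R^v:\ f(0)=0,\ |f(x)-f(y)|\le\omega(|x-y|)\text{ for all }x,y\}.$$

This set is compact in the uniform topology. The condition $f(0)=0$ is only a normalization, since $f(0)$ can be added to the output bias.

Let $\rho_\theta$, $\theta\in\mathbb R^W$, be the fully connected network with activation $\sigma$ and $L$ hidden layers of width $w$. A **rule** is a continuous map $\mathcal F_\omega\to\mathbb R^W$. The optimal error with $k$ rules is

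$$\mathcal E_p^\sigma(w,L,k)=\inf_{\text{rules }\theta_1,\dots,\theta_k}\ \sup_{f\in\mathcal F_\omega}\ \min_{1\le j\le k}\|f-\rho_{\theta_j(f)}\|_{L^p([0,1]^d)}.$$

We omit $\sigma$ for ReLU. The constants in $\asymp$ and $\mathcal O(\cdot)$ depend only on $d,v,w$.

**Theorem 1.1.** *Let $d,v,L,k\ge1$ be integers.*

*(i) If $p=\infty$ and $w\ge d+v+10$, or if $1\le p<\infty$ and $w\ge\max\{d,v\}+10$, then*

$$\mathcal E_p(w,L,k)\asymp\omega\big((L\min\{k,L\})^{-1/d}\big).$$

*(ii) If $\max\{3d+1,v\}+10\le w<d+v$, then*

$$\mathcal E_\infty(w,L,k)\asymp\omega\big(\min\{k,L^2\}^{-1/d}\big).$$

*The lower bound in (i) holds for every width, and the lower bound in (ii) holds for every $w<d+v$.*

The range in (ii) is nonempty when $d\ge11$ and $v\ge2d+12$. For Lipschitz targets, our contributions can be summarized as follows.

▷ **The trade-off between the two phases.** In case (i), doubling the number of rules has the same effect on the rate as doubling the depth, until $k$ reaches $L$. The optimal rate needs $\log_2L+\mathcal O(1)$ bits of discontinuous information, namely the index of a good rule. Earlier constructions round about $L^2$ samples of the target. The new tool is a form of bit extraction that stays correct while its weights move continuously from one code to another.

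▷ **A second law below width $d+v$.** The networks in case (ii) attain the rate $L^{-2/d}$, so they approximate as well as networks of any larger fixed width, up to constants. Yet extra depth cannot compensate for too few rules. Continuous rules do no better, up to constants, than rounding the samples and looking up a stored network.

## 2. Related Work

### 2.1. Minimum Width

Width $d+v$ suffices for uniform approximation by ReLU networks (Hanin & Sellke, 2017), and so does width $\max\{2d+1,v\}+1$ (Hwang, 2023). In $L^p$ on a cube the minimum width is $\max\{d,v,2\}$ (Kim et al., 2024, building on Park et al., 2021). Hernandez & Zuazua (2026) give explicit networks of width $\max\{d,v\}+1$ with $L^p$ error $\mathcal O(L^{-1/d})$ and controlled weights. Chu & Weinkove (2026) prove the uniform lower bound $d+\min\{d,v\}$ for $d\in\{2,3,4,7,8\}$.

**Approaches.** The lower bounds of Hwang and of Chu & Weinkove perturb one network until its matrices are invertible, and then force a self-intersection. Like Chu & Weinkove, we count zeros of odd maps modulo 2. However, a continuous family of matrices cannot in general be perturbed into an invertible family, and our theorem also covers widths at which every individual target can be approximated.

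### 2.2. Approximation Rate and Continuity

Bit extraction goes back to Bartlett et al. (1998). Its consequences for approximation were developed by Yarotsky (2018), Yarotsky & Zhevnerchuk (2020), Shen et al. (2020), Lu et al. (2021) and Siegel (2023). These results concern one continuous rule or unrestricted selection. We know of no earlier sharp rate between those extremes.

Counting continuous branches is the idea behind the genus of Schwarz (1966) and the topological complexity of Smale (1987). Krieg et al. (2024) show that a little adaptivity greatly strengthens continuous measurements. Their decoder is arbitrary, whereas ours has to be a network of prescribed size. The preprint *The Behavioral Fingerprint* (2026) studies continuous mixtures of models, in which a branch moves to new weights while it contributes nothing to the output. Our Lemma B.1 uses a related handover between consecutive layers.

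**Approaches.** We use several known devices: max-min strings (Hanin & Sellke, 2017), register models (Daubechies et al., 2022), padded grid indices (Shen et al., 2020), shifted grids (Ostrand, 1965), and medians to remove transition regions (Lu et al., 2021; Siegel, 2023).

## 3. Theoretical Results and Proof Ideas

Two of our lower bounds are not specific to ReLU.

**Theorem 3.1.** *Let $\sigma$ be continuous. There is $c=c(d,v)>0$ such that the following hold for all $L,k\ge1$.*

*(i) For every $w$ and $1\le p\le\infty$, we have $\mathcal E^\sigma_p(w,L,k)\ge c\,\omega((kW)^{-1/d})$, where $W$ is the number of parameters.*

*(ii) If $\sigma$ is monotone and $w<d+v$, then $\mathcal E^\sigma_\infty(w,L,k)\ge c\,\omega(k^{-1/d})$. For arbitrary continuous $\sigma$, this holds when $w\le d+v-2$.*

**Corollary 3.2.** *Suppose $\sigma$ is continuous and $\sigma(\lambda t)/\lambda$ converges locally uniformly to a positive multiple of $\mathrm{ReLU}(t)$ as $\lambda\to\infty$. Examples are ELU, SELU, Softplus, SiLU, Mish and GELU. Then Theorem 1.1(i) holds for $\sigma$ when $k\le L$. Theorem 1.1(ii) holds for $\sigma$ when $k\le L^2$, provided that $\sigma$ is monotone or $w\le d+v-2$.*

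### 3.1. Proof Ideas: Upper Bound in Theorem 1.1(i)

**Step 1. Rounding most of the samples.** We sample the target at about $n$ points and round with a continuous staircase function. Each of the $k$ rules uses a different shift of the staircase. For some shift, only $\mathcal O(n/k)$ samples lie on or near its ramps. The positions of these exceptional samples change with the target.

**Step 2. Extracting digits past the exceptional samples.** A non-integer digit corrupts the extraction of all later digits. We therefore restart the decoder at each exceptional sample. A restart at an ordinary sample changes nothing, because the decoder is already in the correct state.

**Step 3. Scheduling the restarts.** Giving every possible restart its own layer would take depth $n$. Instead, each instruction occupies an interval of time whose length shrinks continuously to zero once the instruction is unnecessary. Layer $t$ executes, possibly at partial strength, the instruction occupying time $t$. Steps 2 and 3 give the following result.

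**Proposition 3.3 (continuous point fitting).** *Let $D$ be a compact metric space. Let $u:D\to\mathbb R^n$ and $\mu:D\to[0,1]^n$ be continuous, with coordinates indexed by $0,\dots,n-1$. Suppose that on $D$*

$$|u_i-u_{i-1}|\le1,\qquad u_i\in\mathbb Z\ \text{ whenever }\mu_i<1,\qquad \sum_i\mu_i\le s.$$

*Then the map $i\mapsto u_i$ is computed exactly by a program with eight registers and $\mathcal O(s+\sqrt n)$ steps (see Appendix A.2), with coefficients continuous on $D$. In particular, it is computed by a ReLU network of width $9$ and depth $\mathcal O(s+\sqrt n)$ whose weights are continuous on $D$.*

**Step 4. Estimating the size.** The depth is $\mathcal O(n/k+\sqrt n)$, so depth $L$ accommodates $n\asymp L\min\{k,L\}$ samples. The details are in Appendix B.

### 3.2. Proof Ideas: Upper Bound in Theorem 1.1(ii)

We first compute $2d+1$ output coordinates and hide a grid index of the input in the low-order digits of each. At every input, a majority of these indices are correct. The input can then be discarded, and its neurons reused for the remaining outputs. The rules are locally constant on the sets where they are used. See Appendix C.

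### 3.3. Optimality

Theorem 3.1(i) adapts the Borsuk–Ulam argument of DeVore et al. (1989). The VC dimension gives the further bound $c\,\omega(L^{-2/d})$ for ReLU, whatever the value of $k$.

For Theorem 3.1(ii), we follow the differences of the hidden states at $m$ pairs of inputs, over a family of targets. Each difference has a mod 2 Euler class, which is zero at the input and is prescribed by the target at the output. The product of the $m$ output classes expands into terms that record the layer at which each class changes. Our family permutes the pairs cyclically and $m$ is a power of two, so all terms cancel except those involving a single layer. These vanish because a $w\times w$ matrix has fewer than $m$ eigenvalues. Placing $k$ independent copies of the family in disjoint cubes then defeats $k$ rules. The proofs are in Appendix D.

## 4. Concluding Remarks and Discussion

**Restarts of Gradient Descent.** For a $C^1$ activation, fix sample points, step sizes, a number of steps and $k$ initializations. Gradient descent on the squared loss then defines $k$ rules, so Theorem 3.1 applies. If the activation is monotone and $w<d+v$, guaranteeing uniform error $\varepsilon$ for all $1$-Lipschitz targets takes $\Omega(\varepsilon^{-d})$ runs at any depth. This is a worst-case statement, and it does not bound the failure probability for a fixed target. Our upper bounds use constructed rules and exact arithmetic.

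**Location of the Transition.** For a fixed modulus, the width-$(d+v)$ construction of Hanin & Sellke (2017) has weights continuous in the target. Hence the condition $w<d+v$ in Theorem 3.1(ii) cannot be relaxed. We do not determine the joint uniform rate for $d+v\le w\le d+v+9$.

**Small Dimensions.** At any width $w<d+v$ at which ReLU networks are uniformly universal, Theorem 3.1(ii) and Appendix C.2 give $\inf_L\mathcal E_\infty(w,L,k)\asymp\omega(k^{-1/d})$. By Hwang (2023), this includes $(d,v,w)=(2,5,6)$.

## A. Preliminaries and Notations

### A.1. Notations

Write $t_+=\max\{t,0\}$ and $\operatorname{frac}(t)=t-\lfloor t\rfloor$. A network is given by

$$h_0=x,\qquad h_\ell=\sigma(A_\ell h_{\ell-1}+b_\ell)\quad(1\le\ell\le L),\qquad \rho_\theta(x)=A_{L+1}h_L+b_{L+1}.$$

The error $\mathcal E_p^\sigma$ is nonincreasing in $w$ and $k$. For ReLU it is also nonincreasing in $L$, since identity layers can be appended.

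Concavity gives $\omega(\lambda t)\le\max\{1,\lambda\}\,\omega(t)$. It also shows that, for any $h>0$,

$$f(0)=0,\quad \|f\|_\infty\le\tfrac12\omega(h),\quad \operatorname{Lip}(f)\le\omega(h)/h\quad\Longrightarrow\quad f\in\mathcal F_\omega. \tag{1}$$

By Tietze's theorem, a continuous choice of weights on a closed subset of $\mathcal F_\omega$ extends to a rule. For an upper bound it therefore suffices to cover $\mathcal F_\omega$ by $k$ closed sets and make a good continuous choice on each.

### A.2. Register Programs

A *program* with $R$ registers is a sequence of *steps*

$$z\mapsto Az+b+c\,\lambda(z)_+\qquad(z\in\mathbb R^R),$$

where $\lambda$ is a scalar affine function. The initial state is affine in the input, and the output is affine in the final state.

**Lemma A.1.** *Suppose the coefficients of a program with $R$ registers and $L$ steps are continuous on a compact space. On a compact set of inputs, the program is computed by a ReLU network of width $R+1$ and depth $L$ whose weights are continuous on that space.*

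*Proof.* By compactness, all register values are bounded in absolute value by one constant $M$. Let layer $t$ hold $z+M\mathbf 1$ and $\lambda(z)_+$, where $z$ is the state before step $t$. The next state is affine in these quantities. The resulting weights are polynomials in the coefficients of the program. □

**Lemma A.2.** *Let $N\ge2$ and $0<\delta\le1$. A program with three registers and $\mathcal O(\log N)$ steps computes $\lfloor t\rfloor$ and $\operatorname{frac}(t)$ for all $t\in[0,N)$ with $\operatorname{frac}(t)\le1-\delta$.*

*Proof.* Start with $r=t$. For $e=\lceil\log_2N\rceil-1,\dots,0$, compute

$$b=\min\{1,(1+(r-2^e)/\delta)_+\}.$$

Subtract $2^eb$ from $r$ and add it to an accumulator. At each stage either $r\ge2^e$ or $r\le2^e-\delta$, so $b$ is the correct binary digit. □

### A.3. Tables and Shifted Grids

For an integer $K\ge1$, put

$$\eta=\sqrt d\,\omega(1/K),\qquad n=2K(K+1)^{d-1},\qquad \psi(\beta)=\beta_1+2K\sum_{i=2}^d\beta_i(K+1)^{i-2}.$$

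The map $\psi$ is injective on $\{0,\dots,K\}^d$. For each coordinate $f_r$ of $f\in\mathcal F_\omega$, define a table $t^r_0,\dots,t^r_{n-1}$ by $t^r_{\psi(\beta)}=f_r(\beta/K)/\eta$. Interpolate linearly between consecutive rows of the grid, and continue constantly after the last row.

The end of one row and the start of the next are $K$ positions apart, and $\omega(\sqrt d)\le K\eta$. Hence

$$|t^r_i-t^r_{i-1}|\le1,\qquad |t_i^r|\le K.$$

The entries are continuous in $f$.

For $a=1,\dots,2d+1$, put $x^a=Kx+\frac{a-1}{2d+1}\mathbf 1$. Call $x$ *$a$-good* if every coordinate of $x^a$ has fractional part at most $1-\frac1{2d+1}$. Each coordinate excludes at most one value of $a$, so every $x\in[0,1]^d$ is $a$-good for at least $d+1$ values.

By Lemma A.2, a program with three working registers and $\mathcal O(\log n)$ steps computes a function $i_a(x)$ that equals $\psi(\lfloor x^a\rfloor)$ at $a$-good points. The grid point $\lfloor x^a\rfloor/K$ is within $\sqrt d/K$ of $x$. Therefore any table with $|u^r_i-t^r_i|\le1$ for all $i$ satisfies

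$$|u^r_{i_a(x)}-f_r(x)/\eta|\le2\qquad\text{if $x$ is $a$-good}. \tag{2}$$

Finally, the median of $2d+1$ numbers is the maximum, over subsets of size $d+1$, of the minimum on the subset. It can be computed by $\mathcal O(1)$ calls to the programs producing those numbers, using the register that receives the result and one auxiliary register. If $d+1$ of the numbers lie in an interval, so does their median.

## B. Proof of the Upper Bound in Theorem 1.1(i)

### B.1. A Scheduling Lemma

An *instruction* replaces one register $z_i$ by $\max\{z_i,\ell(z)\}$ or $\min\{z_i,\ell(z)\}$, where $\ell$ is affine in the other registers. It has the form

$$P(z)=z+c\,\lambda(z)_+,\qquad c=\pm e_i,\quad\lambda(z)=\pm(\ell(z)-z_i).$$

It maps the entire segment from $z$ to $P(z)$ to the point $P(z)$.

**Lemma B.1.** *Let $P_r(z)=z+c_r\lambda_r(z)_+$, $1\le r\le R$, be instructions, with $c_r$ fixed and $\lambda_r$ continuous in a parameter $\xi\in D$. Let $\nu_r:D\to[0,1]$ be continuous functions, called activities, with $\sum_r\nu_r\le S$. Fix a set of initial states. Assume that, for every $\xi$ and every initial state $z$, the instruction $P_r$ fixes $P_{r-1}\cdots P_1(z)$ whenever $\nu_r(\xi)<1$.*

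*Then $P_R\cdots P_1$ is computed on these states by a program with the same registers, $\lceil3S\rceil$ steps, and coefficients continuous on $D$.*

*Proof.* Put $\tau_r=3\sum_{i\le r}\nu_i$ and

$$\alpha_r(t)=\big(\min\{1,\ t-\tau_{r-1},\ \tau_r-t\}\big)_+.$$

For $t=1,\dots,\lceil3S\rceil$, let step $t$ be

$$z\mapsto z+\Big(\sum_r\alpha_r(t)c_r\Big)\Big(\sum_r\alpha_r(t)\lambda_r(z)\Big)_+.$$

Its coefficients are continuous in $\xi$.

Now fix $\xi$. The number $\alpha_r(t)$ is nonzero only for $t\in(\tau_{r-1},\tau_r)$, and these intervals are disjoint. A step in the $r$-th interval moves the current state $z$ a fraction $\alpha_r(t)^2$ of the way to $P_r(z)$. A step in none of the intervals is the identity.

Suppose inductively that the state on entering the $r$-th interval is $z'=P_{r-1}\cdots P_1(z)$. If $\nu_r<1$, all steps in the interval fix $z'=P_r(z')$. If $\nu_r=1$, the interval $[\tau_{r-1}+1,\tau_r-1]$ has length one and contains an integer $t$, at which $\alpha_r(t)=1$. Earlier steps in the $r$-th interval stay on the segment from $z'$ to $P_r(z')$. Step $t$ reaches $P_r(z')$, and the remaining steps in the interval fix it. This completes the induction. □

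### B.2. Proof of Proposition 3.3

**The code.** Let $q=\lceil\sqrt n\rceil$, and extend the table by $u_i=u_{n-1}$ for $i\ge n$. Define

$$\Delta_i=u_i-u_{i-1},\qquad z_i=\sum_{r\ge1}4^{1-r}\Delta_{i+r}.$$

These are continuous on $D$, and

$$z_{i-1}=\Delta_i+z_i/4,\qquad |z_i|\le4/3,\qquad|z_{i-1}-\Delta_i|\le1/3.$$

The function

$$G(z)=\min\{1,\ \max\{3z-1,\ \min\{0,\ \max\{-1,3z+1\}\}\}\}$$

takes values in $[-1,1]$ and equals $e$ on $[e-\frac13,e+\frac13]$ for $e=-1,0,1$. So $G(z_{i-1})=\Delta_i$ whenever $\Delta_i$ is an integer.

For $0\le i<q^2$, set $\nu_i=1$ if $q$ divides $i$. Otherwise set $\nu_i=\max\{\mu_{i-1},\mu_i\}$ if $i<n$, and $\nu_i=0$ if $i\ge n$. Then $\sum_i\nu_i\le q+2s$, and $\nu_i<1$ implies $\Delta_i\in\mathbb Z$.

**Preparation.** The registers are $B,H,J,V,Z,Y,T,U$. On input $i$, compute

$$B=\sum_{b=1}^{q-1}\big[(i-bq+1)_+-(i-bq)_+\big],\qquad J=i-qB,\qquad H=B+2\sum_{b=1}^{q-1}(B-b)_+,$$

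and set the other registers to zero. This takes $\mathcal O(q)$ steps with constant coefficients. Now $i=Bq+J$ with $0\le J<q$, and $H=B^2$. In particular, $(B-b)^2=H-2bB+b^2$ is affine in the registers.

**The instructions.** To *clamp* a register $X$ to $a\pm r$ means to apply $X\leftarrow\max\{X,a-r\}$ and then $X\leftarrow\min\{X,a+r\}$. When $r=0$, this assigns $a$ to $X$. When $|X-a|\le r$, both instructions leave $X$ unchanged.

Put $M=12+2\sup_{D}\max_i|u_i|$. For $j=0,\dots,q-1$, perform the following round.

1. *Advance* (omitted for $j=0$). Set $T\leftarrow G(Z)$, then $V\leftarrow V+T$ and $Z\leftarrow4(Z-T)$. Using $U$ as a temporary copy, this takes a bounded number of instructions.
2. *Restart.* For $b=0,\dots,q-1$, clamp $V$ to $u_{bq+j}\pm M(B-b)^2$ and clamp $Z$ to $z_{bq+j}\pm M(B-b)^2$.
3. *Read.* Clamp $Y$ to $V\pm M(j-J)$.

We claim that after the restarts of round $j$,

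$$(V,Z)=(u_{Bq+j},z_{Bq+j}). \tag{3}$$

Before these restarts, either $V=Z=0$, or (3) for the previous round gives $|V|\le\max_i|u_i|+1$ and $|Z|\le28/3$. By the choice of $M$, every restart with $b\ne B$ leaves the state unchanged. The restart with $b=B$ establishes (3).

The read in round $J$ therefore sets $Y=u_{Bq+J}$. Later reads leave $Y$ unchanged, so $Y$ is the required output.

**Compression.** Give the four instructions of restart $(b,j)$ activity $\nu_{bq+j}$, and give all other instructions activity $1$. The total activity is $\mathcal O(q+s)$.

Suppose $\nu_{bq+j}<1$. If $b\ne B$, we have seen that the restart does nothing. If $b=B$, then $j\ge1$ and $\Delta_{Bq+j}$ is an integer. In that case the advance has already produced (3), and the restart again does nothing. Lemma B.1 applies and gives $\mathcal O(q+s)$ steps. □

### B.3. Construction of the Rules

Let $\chi$ equal $m$ on $[m,m+1-1/k]$ for each integer $m$, and be linear between these intervals. It is continuous and nondecreasing, with $\chi(t+1)=\chi(t)+1$ and $t-1\le\chi(t)\le t$. It takes integer values outside $\mathcal R=\mathbb Z+[-1/k,0]$.

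For $j=0,\dots,k-1$, apply this staircase to the tables of Appendix A.3:

$$u_i^{r,j}=\chi(t_i^r+j/k),\qquad \mu_i^{r,j}=\big(1-k\operatorname{dist}(t_i^r+j/k,\mathcal R)\big)_+.$$

Then $|u_i^{r,j}-t_i^r|\le1$ and $|u_i^{r,j}-u_{i-1}^{r,j}|\le1$. Also $u_i^{r,j}\in\mathbb Z$ whenever $\mu_i^{r,j}<1$.

For fixed $i$ and $r$, at most three values of $j$ give $\mu_i^{r,j}>0$. By averaging over $j$, the $k$ closed sets

$$D_j=\Big\{f\in\mathcal F_\omega:\ \sum_{r,i}\mu_i^{r,j}\le3vn/k\Big\}$$

cover $\mathcal F_\omega$. On $D_j$, Proposition 3.3 gives programs $\Gamma_r$ with $\Gamma_r(i)=u_i^{r,j}$. They have $\mathcal O(n/k+\sqrt n)$ steps and coefficients continuous in $f$.

**Uniform norm.** For $r=1,\dots,v$ in turn, compute

$$\rho_r(x)=\eta\,\operatorname{median}_{1\le a\le2d+1}\Gamma_r(i_a(x)).$$

By (2), $|\rho_r-f_r|\le2\eta$ on the whole cube. We use $d$ input registers, $v$ output registers, one auxiliary register and eight working registers. Lemma A.1 gives width $d+v+10$.

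**$L^p$ norm, $p<\infty$.** Use Lemma A.2 with a small $\delta$ to compute $\psi(\lfloor Kx\rfloor)$ outside a set of measure at most $d\delta$. Store this index in the auxiliary register and discard $x$. Evaluate each $\eta\Gamma_r$ at the index, and clamp the result to $0\pm\omega(\sqrt d)$. The error in each coordinate is at most $2\eta$ off the exceptional set and at most $2\omega(\sqrt d)$ on it. For small enough $\delta$, the $L^p$ error is $\mathcal O(\eta)$. The input registers are reused for outputs, so the width is $\max\{d,v\}+10$.

**The rate.** In both cases the depth is $\mathcal O(K^d/k+K^{d/2})$. It is at most $L$ if

$$K=\lfloor c\,(L\min\{k,L\})^{1/d}\rfloor\ge1$$

with a small enough $c=c(d,v)>0$. The error $\mathcal O(\omega(1/K))$ is then as claimed. If this formula gives $K=0$, then $L\min\{k,L\}$ is bounded and the zero network suffices. □

## C. Proof of the Upper Bound in Theorem 1.1(ii)

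### C.1. Approximating a Single Target

The assumption on $w$ implies $v\ge2d+1$. Fix $f$ and use the integer tables $u^r_i=\lfloor t^r_i\rfloor$. Proposition 3.3, with $D$ a point and $\mu=0$, gives programs $\Gamma_r$ for these tables with $\mathcal O(\sqrt n)$ steps.

**Stage 1.** For $a=1,\dots,2d+1$, compute

$$g_a(x)=\operatorname{median}_{1\le b\le 2d+1}\Gamma_a(i_b(x)).$$

By (2), $|g_a-f_a/\eta|\le2$. Let $y_a(x)$ be the result of clamping

$$\Gamma_a(i_a(x))+i_a(x)/n$$

to $g_a(x)\pm5$, and store it in place of $g_a$. Then $|y_a-f_a/\eta|\le7$ everywhere.

If $x$ is $a$-good, (2) shows that the clamp has no effect. Since $\Gamma_a(i_a(x))$ is an integer, $\operatorname{frac}(y_a)=i_a(x)/n\le1-1/n$. Apply Lemma A.2 to $y_a+K+7$ with $\delta=1/n$. This gives a program $I$ with $\mathcal O(\log n)$ steps such that

$$I(y_a(x))=i_a(x)\qquad\text{if $x$ is $a$-good}.$$

**Stage 2.** Discard $x$. For $r>2d+1$, compute

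$$y_r=\operatorname{median}_{1\le a\le 2d+1}\Gamma_r(I(y_a)).$$

By (2), $|y_r-f_r/\eta|\le2$. The output $\eta(y_1,\dots,y_v)$ has uniform error $\mathcal O(\eta)$.

Stage 1 uses $d+(2d+1)+9$ registers and Stage 2 uses $v+9$. The network has width $\max\{3d+1,v\}+10$ and depth $\mathcal O(K^{d/2})$.

### C.2. Construction of the Rules

Suppose $v(K+1)^d<k$. For $j=0,\dots,k-1$, let $D_j$ consist of the targets for which every number $f_r(\beta/K)/\eta+j/k$ lies in the closed set $\mathbb Z+[0,1-1/k]$. Each sample excludes at most one $j$, so these closed sets cover $\mathcal F_\omega$.

On $D_j$, the vector of integer parts of these numbers is locally constant and takes finitely many values. For each value, choose one target $f'\in D_j$ having it, and assign the network of Appendix C.1 for $f'$ to all targets with that value. Two such targets differ by at most $3\eta$ in each coordinate. This is a continuous choice on $D_j$ with error $\mathcal O(\eta)$.

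Take $K=\lfloor c\min\{k,L^2\}^{1/d}\rfloor$ with $c=c(d,v)$ small, and use the zero network if $K=0$. This proves the upper bound. If the depth is unrestricted, any universal width can be used instead, because only finitely many targets $f'$ have to be approximated. □

## D. Proofs of the Lower Bounds

Since $W=\mathcal O(L)$, the lower bounds of Theorem 1.1 follow by combining Theorem 3.1 with Appendix D.2.

Let $\varphi(x)=\operatorname{dist}(x,\mathbb R^d\setminus[0,1]^d)$. In D.1 and D.2 we write $n=K^d$ and use the targets

$$f_a(x)=\omega(1/K)\sum_{\beta\in\{0,\dots,K-1\}^d}a_\beta\,\varphi(Kx-\beta)\,e_1,\qquad a\in[-1,1]^n.$$

They belong to $\mathcal F_\omega$ by (1).

### D.1. Proof of Theorem 3.1(i)

Put $m=k(W+1)$ and $K=\lceil(2m)^{1/d}\rceil$, and number the cells $1,\dots,n$. For $z\in S^m$, let $P_z$ be the univariate polynomial of degree at most $m$ with coefficient vector $z$. It has at most $m$ zeros. By compactness, there is $\delta>0$ such that, for every $z$, at least $n-m$ of the numbers $|P_z(1)|,\dots,|P_z(n)|$ are at least $\delta$.

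Let $a_i(z)$ be $P_z(i)/\delta$ truncated to $[-1,1]$. Then $z\mapsto f_{a(z)}$ is continuous and odd, and

$$\|f_{a(z)}\|_p\ge\|f_{a(z)}\|_1\ge\tfrac12\|\varphi\|_1\,\omega(1/K).$$

Apply the Borsuk–Ulam theorem to the map $S^m\to\mathbb R^m$ that lists the weights and the errors of all $k$ rules at $f_{a(z)}$. We obtain $f=f_{a(z)}$ such that every rule has the same weights and the same error at $f$ and $-f$. By the triangle inequality, each of these errors is at least $\|f\|_p$. □

### D.2. The VC Dimension Bound

This is the argument of Siegel (2023), written for a general modulus. The signs of the first output of ReLU networks of fixed width and depth $L$ have VC dimension at most some integer $V=\mathcal O(L^2)$ (Anthony & Bartlett, 1999, Theorem 8.4). Choose $K=\lceil(64V)^{1/d}\rceil$ and a uniformly random $a\in\{\pm1\}^n$.

Fix $y\in[0,1]^d$. By Sauer's lemma, the networks produce at most $(en/V)^V$ sign patterns on the points $(\beta+y)/K$. By Hoeffding's inequality, the probability that some pattern agrees with $a$ in at least $3n/4$ positions is at most

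$$(en/V)^Ve^{-n/8}\le\tfrac12.$$

Let $S_a$ be the set of $y$ for which no pattern does so. It is semialgebraic, hence measurable. Every network $\rho$ satisfies

$$\|f_a-\rho\|_1\ge\tfrac14\,\omega(1/K)\int_{S_a}\varphi.$$

The expectation of the right side is at least $\frac18\|\varphi\|_1\omega(1/K)$. So some target is at distance at least $c\,\omega(L^{-2/d})$ from all networks, in every $L^p$. □

### D.3. Proof of Theorem 3.1(ii) for Monotone Activations

Replacing $\sigma(t)$ by $\sigma(-t)$ if necessary, assume that $\sigma$ is nondecreasing. By adding unused neurons, assume that $w=d+v-1$. Pad the input and output with zeros, so that every $A_\ell$ is a $w\times w$ matrix. We regard $h_{L+1}=(\rho_\theta,0)$ as a last layer with the identity activation.

**Topological tools.** All cohomology has coefficients in $\mathbb Z/2$. We use the following standard facts (Milnor & Stasheff, 1974, §§8–10; Hatcher, 2002, Chapter 3).

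*(T1) Euler classes.* Let $s$ be a section of a rank-$w$ vector bundle over $Y$, with no zero on an open set $C$. Pulling back the Thom class gives $e(s)\in H^w(Y,C)$. This class is natural under pullback. It is unchanged by bundle automorphisms and by homotopies with no zero on $C$. It vanishes if $s$ has no zero at all. If $Y$ is a compact connected $w$-manifold, $C$ is a collar of its boundary, and $s$ has exactly one zero, which is transverse, then $e(s)$ is the nonzero top class.

*(T2) Products.* Suppose open sets $O_i$ cover $Y$, the sets $C_i$ are open, and $a_i\in H^*(Y,C_i)$ restricts to zero on $(O_i,O_i\cap C_i)$. Then $\prod_i a_i=0$ in $H^*(Y,\bigcup_iC_i)$. Indeed, by excision and exactness $a_i$ comes from $H^*(Y,O_i\cup C_i)$, so the product comes from $H^*(Y,Y)=0$.

*(T3) Transfer.* A finite covering of pairs has a transfer map $\operatorname{tr}$ in cohomology. It is additive and natural under pullback, and $\operatorname{tr}\circ g^*=\operatorname{tr}$ for every deck transformation $g$. For a covering of compact connected manifolds, it sends the nonzero top class relative to the boundary to the nonzero top class.

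**Step 1. A family of targets.** Fix a power of two $m>w$. Define a loop of centers and radii $(c(s),r(s))$, $s\in\mathbb R/m\mathbb Z$, by

$$(c(s),r(s))=\begin{cases}(0,\ s),&1\le s\le m,\\ \big(\tau(1-\tau)e_1,\ m-(m-1)\tau\big),&s=m+\tau,\ 0\le\tau\le1.\end{cases}$$

With $\mathbb B^v$ the closed unit ball, put

$$N=(S^{d-1}\times\mathbb B^v)/\big((u,y)\sim(-u,-y)\big),\qquad \widetilde X=N^m\times\mathbb R/m\mathbb Z.$$

The space $N$ is a compact connected manifold of dimension $w$. A point $\xi=([u_1,y_1],\dots,[u_m,y_m];t)$ determines $m$ pairs of inputs

$$x_i^\pm=c(t+i)\pm r(t+i)u_i$$

and $m$ constraints on a map $F:\mathbb R^d\to\mathbb R^v$:

$$F(x_i^+)-F(x_i^-)=y_i. \tag{4}$$

Changing the representative of $[u_i,y_i]$ gives the same constraint.

The signed measures $\delta_{x_i^+}-\delta_{x_i^-}$ are linearly independent. At least $m-1$ of the pairs lie on distinct spheres centered at the origin, so their measures have disjoint supports. The remaining pair either lies on another such sphere or has a nonzero midpoint. In neither case is its measure a combination of the others.

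Polynomials of degree less than $2m$ interpolate arbitrary data on at most $2m$ points. So (4) is a linear system of full row rank on polynomial maps of that degree. Its solution with the smallest Euclidean coefficient norm is continuous in $\xi$. Multiply this solution by a fixed smooth cutoff that equals $1$ on $[-m-1,m+1]^d$ and is supported in the interior of $\Omega=[-m-2,m+2]^d$. The result $F_\xi$ still satisfies (4). Its supremum and Lipschitz constant are bounded in terms of $d$ and $v$.

The map

$$g(z_1,\dots,z_m;t)=(z_2,\dots,z_m,z_1;t+1)$$

generates a free action of $\mathbb Z/m$ on $\widetilde X$. Constraint $i$ at $g\xi$ is constraint $i+1$ at $\xi$, with indices modulo $m$. Thus $F_{g\xi}=F_\xi$, and the family descends to $X=\widetilde X/\langle g\rangle$.

Let $C_i=\{|y_i|>2/3\}\subset\widetilde X$, and let $C\subset X$ be the image of $\bigcup_iC_i$. Radial scaling of $(y_1,\dots,y_m)$ deformation retracts $C$ onto $\partial X$. Let $\kappa\in H^{mw+1}(X,C)$ be the nonzero class. Let $\nu_i\in H^w(\widetilde X,C_i)$ be the pullback of the top class of the $i$-th factor $N$, and let $\gamma\in H^1(\widetilde X)$ be the pullback of the generator for the circle. The Künneth formula and (T3) give

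$$\kappa=\operatorname{tr}(\gamma\,\nu_1\cdots\nu_m). \tag{5}$$

**Step 2. A successful rule makes $\kappa$ vanish.**

**Lemma D.1.** *Let $Y$ be a metrizable space, and let $\pi:Y\to X$ and $\theta:Y\to\mathbb R^W$ be continuous. Suppose that $\sup_\Omega|\rho_{\theta(\zeta)}-F_{\pi(\zeta)}|<1/3$ for all $\zeta\in Y$. Then $\pi^*\kappa=0$ in $H^{mw+1}(Y,\pi^{-1}C)$.*

*Proof.* Pull the covering $\widetilde X\to X$ back to $\widetilde Y\to Y$. We keep the names $g,C_i,\nu_i,\gamma$ for the pulled-back objects. For $0\le\ell\le L+1$, define

$$s_{i,\ell}=h_\ell(x_i^+)-h_\ell(x_i^-),$$

using the network with weights $\theta$. This vector changes sign when the representative of $[u_i,y_i]$ is changed. It is therefore a section of the rank-$w$ bundle $E_i$ over $\widetilde Y$ given by $w$ copies of the sign line bundle of the $i$-th factor $N$.

By (4),

$$|s_{i,L+1}-(y_i,0)|<2/3. \tag{6}$$

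Where $|y_i|\ge2/3$, the two outputs are thus different. Hence all the vectors $s_{i,\ell}$ and $A_\ell s_{i,\ell-1}$ are nonzero there. In particular, the classes $e(s_{i,\ell})\in H^w(\widetilde Y,C_i)$ are defined.

Since $x_i^+\ne x_i^-$, we have $e(s_{i,0})=0$. Let $u'$ denote the first $d-1$ coordinates of $u$. By (6), the straight homotopy from $s_{i,L+1}$ to $(y_i,u_i')$ has no zero on $C_i$. On $N$, the section $(y,u')$ has just one zero, at $[e_d,0]$, and it is transverse. So $e(s_{i,L+1})=\nu_i$. Consequently

$$\nu_i=\sum_{\ell=1}^{L+1}\Delta_{i,\ell},\qquad\text{where }\Delta_{i,\ell}=e(s_{i,\ell})-e(s_{i,\ell-1}). \tag{7}$$

We claim that for each $\ell$,

$$\Delta_{1,\ell}\Delta_{2,\ell}\cdots\Delta_{m,\ell}=0. \tag{8}$$

Write $A=A_\ell$ and $s_i=s_{i,\ell-1}$. By monotonicity, corresponding coordinates of $s_{i,\ell}$ and $As_i$ have nonnegative product. That product is positive whenever the coordinate of $s_{i,\ell}$ is nonzero. Thus $\langle s_{i,\ell},As_i\rangle>0$ on $C_i$, and a straight homotopy gives $e(s_{i,\ell})=e(As_i)$.

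The function

$$\varepsilon=\min_{1\le i\le m}\frac{|As_i|+(2/3-|y_i|)_+}{m(1+|s_i|)}$$

is continuous and positive on $\widetilde Y$. On $C_i$ we have $i\varepsilon|s_i|<|As_i|$, so

$$e(s_{i,\ell})=e\big((A+i\varepsilon I)s_i\big).$$

Let $O_i$ be the open set where $A+i\varepsilon I$ is invertible. Over $O_i$ this matrix is an automorphism of $E_i$, so $\Delta_{i,\ell}$ restricts to zero on $(O_i,O_i\cap C_i)$. At each point, $A$ has at most $w<m$ eigenvalues, so the sets $O_1,\dots,O_m$ cover $\widetilde Y$. Now (8) follows from (T2).

By (5), (7) and naturality,

$$\pi^*\kappa=\sum_{\ell_1,\dots,\ell_m=1}^{L+1}\operatorname{tr}\big(\gamma\,\Delta_{1,\ell_1}\cdots\Delta_{m,\ell_m}\big).$$

The weights are defined on $Y$, so they are invariant under $g$. Hence $g^*\Delta_{i,\ell}=\Delta_{i+1,\ell}$. Also $g^*\gamma=\gamma$. By (T3) and commutativity of mod 2 products, a summand is unchanged by a cyclic shift of $(\ell_1,\dots,\ell_m)$.

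Since $m$ is a power of two, every nonconstant tuple has an orbit of even size. These terms cancel. The constant tuples contribute zero by (8). □

**Step 3. Defeating $k$ rules.** Let $K=\lceil k^{1/d}\rceil$, and choose $k$ of the $K^d$ grid cubes of side $1/K$ in $[0,1]^d$. Let $T_j$ be the scaling and translation that maps the $j$-th cube onto $\Omega$. For $\xi=(\xi_1,\dots,\xi_k)\in X^k$, put

$$f_\xi=a\,\omega(1/K)\sum_{j=1}^kF_{\xi_j}\circ T_j.$$

The summands have disjoint supports. By (1), $f_\xi\in\mathcal F_\omega$ for a small enough constant $a=a(d,v)>0$.

Given $k$ rules, let $Y_j\subset X^k$ be the open set where rule $j$ approximates $f_\xi$ with uniform error less than $a\,\omega(1/K)/3$. On $Y_j$, precompose its network with $T_j^{-1}$ and divide the output by $a\,\omega(1/K)$. Lemma D.1 then applies to the $j$-th projection $\pi_j$. It shows that $\pi_j^*\kappa$ restricts to zero on $(Y_j,Y_j\cap\pi_j^{-1}C)$.

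If the sets $Y_j$ covered $X^k$, (T2) would give $\kappa\times\cdots\times\kappa=0$, contrary to the Künneth formula. So there is a target on which every rule has error at least

$$\frac a3\,\omega(1/K)\ge\frac a6\,\omega(k^{-1/d}).\qquad\square$$

## E. Diverse Activation Functions

The weights produced by finitely many rules form a compact set. So their pre-activations lie in a common compact interval. Replacing the activation by a sufficiently close uniform approximation on a slightly larger interval changes all outputs by an arbitrarily small amount, uniformly in the target.

*Proof of Theorem 3.1(ii) for arbitrary continuous $\sigma$.* Every continuous function on an interval is a uniform limit of ReLU networks of width $2$ (Hanin & Sellke, 2017). Substitute one fixed such network for $\sigma$, evaluating it on one neuron at a time and carrying the other $w-1$ values as in Lemma A.1. This turns $k$ rules of width $w\le d+v-2$ into $k$ ReLU rules of width $w+1<d+v$, with an arbitrarily small increase in error. Appendix D.3 applies at every depth and gives the bound. □

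*Proof of Corollary 3.2.* Suppose $\sigma(\lambda t)/\lambda\to b\,t_+$ with $b>0$. In the ReLU rules of Appendices B and C, replace $t_+$ by $\sigma(\lambda t)/(b\lambda)$ for one sufficiently large $\lambda$. This preserves width, depth and continuity, so the upper bounds carry over. For $k\le L$, the matching lower bound in case (i) is Theorem 3.1(i). For $k\le L^2$, the matching lower bound in case (ii) is Theorem 3.1(ii). □
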